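# A GENETIC ALGORITHM FOR MAXIMUM MATCHINGS, AND WHY IT NEEDS CROSSOVER

Claude

*Autonomous unpublished manuscript*

We describe a genetic algorithm on binary strings which contains no knowledge of the problem to be solved. Its selection keeps the best individual in each of polynomially many schemata, and its crossover adds three parents modulo 2. We run it on the usual landscape of the weighted matching problem, where simulated annealing can take exponential time. For every graph, all real weights and every initial population, it finds a maximum weight matching in polynomial expected time. It also collects all the maxima, in a time polynomial in their number and in the number $N$ of edges. The crossover is responsible for this behavior. Without it, the number of schemata which have to be protected becomes $N^{\Theta(\log N)}$. Below this critical size, the population can be trapped for a time $\exp(\Omega(\sqrt N))$, whatever the mutation rates, even on an outerplanar graph of maximal degree three.

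*AMS subject classifications.* 60J10, 68W50, 05C70.
*Key words and phrases.* Genetic algorithms, crossover, schemata, maximum matching.

**1. Introduction.** A genetic algorithm differs from simulated annealing in two respects: it keeps a population, and it recombines the members of this population. One would like to know whether these features enlarge the class of problems which a blind search can solve.

Cerf [2] proposed a selection mechanism which reserves a share of the population for each of the best individuals. He proved that, above a critical population size, the algorithm ends up holding all the global maxima at once, with a convergence exponent growing linearly with this size. He left two questions open. The first is to replace these asymptotic statements by explicit probability bounds on a real problem, and the first precedent he mentions is maximum matching. The second is to understand what the crossover contributes. His convergence theorems do not need it, and its benefit is exhibited only on a landscape with sixteen points.

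Matching is a severe test. Edmonds [7] solved it in polynomial time, but simulated annealing does not (Sasaki and Hajek [15]), and neither does the basic evolutionary algorithm (Giel and Wegener [9]). Positive results for evolutionary algorithms concern approximate solutions or special graphs [8, 9]. As for the crossover, superpolynomial gains are known for functions built for the purpose [11], for the Ising model on binary trees [20] and for certain instances of the closest string problem [21]. For shortest paths, a crossover which concatenates paths gains a polynomial factor [6].

We address both questions by carrying the preservation of diversity one step further. Besides the best individuals, we protect the best representative of each schema, in the sense of Holland [10], which prescribes a suitable prefix and at most $r$ other loci. The algorithm never sees the graph; it only compares the fitness of binary strings. We prove the following for graphs with $N$ edges.

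1. With crossover, $r=5$ suffices. Selection protects polynomially many schemata, and the $\mu$ best matchings are found in a time polynomial in $N$ and $\mu$, uniformly in the weights.
2. Without crossover, $r=5$ still suffices for bipartite graphs, and $r\ge4\log_2(N+1)+1$ suffices for all graphs.
3. Without crossover and with $r\le(\log_2N)/48$, the search can take a time $\exp(\Omega(\sqrt N))$.

To our knowledge, no evolutionary algorithm with problem-independent operators was previously known to find maximum matchings in polynomial time, even for unit weights.

The proof turns one good matching into another by switching a long alternating path or cycle. In a bipartite graph, every piece of this path is optimal once its ends are prescribed. Selection therefore retains the pieces, and mutation lengthens them one edge at a time. In a general graph, this is guaranteed only for the pieces compatible with the odd sets of Edmonds' dual solution. These pieces form a binary tree. The crossover assembles two neighboring pieces in one step, whereas mutation has to carry logarithmically many unfinished pieces in a single individual.

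Several ingredients are borrowed. Keeping one individual per niche is the principle of MAP-Elites [14] and of the evolutionary simulation of dynamic programming [5]. The crossover is a binary form of the operator of differential evolution [19]; sums modulo 2 also serve as recombinations in [1]. The use of prefixes to list the best solutions goes back to Lawler [12], and the traversal of Section 9 to Sethi and Ullman [17]. Among algorithms dedicated to matchings, the closest in spirit is that of Lovász for unit weights ([13], Chapter 9), which maintains and combines a list of matchings. A dedicated algorithm using only comparisons is given for bipartite graphs in [3]. Odd cycles are also known to obstruct Markov chains on matchings with reweighted holes [18].

The results have two limitations. Our polynomial has a high degree, so the algorithm is not a practical competitor of Edmonds' method. The lower bound concerns selection by schemata and, like the critical quantities of [2], refers to the worst initial population.

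Sections 2–5 set up the model, and Sections 6 and 7 state the theorems. The combinatorial work is done in Sections 8–10, and the proofs are completed in Section 11 and in the Appendix.

*General conventions.* A binary string is identified with the set of the loci where it equals 1. Thus the sum modulo 2, denoted by $\oplus$, is the symmetric difference, and the string $0$ is the empty set. Distances are Hamming distances. A family of sets is laminar if any two of its members are disjoint or nested.

**2. The fitness landscape.** The search space is $E=\{0,1\}^N$, with $N\ge2$, and its points are called individuals. The fitness is a function $f:E\to\mathbb R$, whose set of global maxima is denoted by $f^*$. We break ties lexicographically: $x$ is *better* than $y$ if $f(x)>f(y)$, or if $f(x)=f(y)$ and $\sum2^{-i}x_i>\sum2^{-i}y_i$. Every nonempty subset of $E$ then has a unique best element.

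A *schema of order* $k$ is a subset of $E$ obtained by prescribing the values at $k$ loci. For $a\in E$ and $0\le j\le N$, we put
$$E(a,j)=\{x\in E:\ x_i=a_i\text{ for }1\le i\le j\}.$$

**3. The population space.** We fix two integers $r\ge0$ and $\mu\ge1$.

DEFINITION 3.1. Let $X$ be a subset of $E$ containing $0$.

(i) The *leaders* of $X$ are $0$ and the $\mu$ best elements of $X$ (all of them if $|X|<\mu$).

(ii) The *niches* of $X$ are the nonempty sets $E(a,j)\cap\sigma$, where $a$ is a leader, $0\le j\le N$ and $\sigma$ is a schema of order at most $r$.

(iii) The *elite* $\widehat X$ consists of the best element of $X\cap\nu$, for each niche $\nu$ which meets $X$.

Each leader $a$ belongs to the elite, since $\{a\}$ is a niche. The number of niches, and hence the size of the elite, is at most
$$K=(\mu+1)(N+1)(2N+1)^r.$$
It follows from the definition that
$$\widehat X\subset X'\subset X\quad\Rightarrow\quad\widehat{X'}=\widehat X.\tag{1}$$
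A *population* is a set $X$ containing $0$ and equal to its elite. For instance, $\{0\}$ is a population, and so is every elite.

**4. Example: the matchings of a graph.** Let $G$ be a simple graph with vertex set $V$. Its edges are numbered from 1 to $N$ in any way and carry real weights $w_1,\dots,w_N$. An individual $x$ is a set of edges. Its weight and its number of conflicts are
$$w(x)=\sum_{i\in x}w_i,\qquad c(x)=\sum_{v\in V}\max(\deg_x(v)-1,0).$$
The matchings are the individuals without conflicts. The *matching landscape* of $(G,w)$ is the weighted version of the landscape of [9]:
$$f(x)=w(x)-C\,c(x),\qquad\text{where }C>\sum|w_i|.$$
Put $\widetilde w_i=w_i+\varepsilon2^{-i}$. For $\varepsilon>0$ small enough, $x$ is better than $y$ if and only if
$$c(x)<c(y),\qquad\text{or}\qquad c(x)=c(y)\ \text{ and }\ \widetilde w(x)>\widetilde w(y).\tag{2}$$
Adding an edge raises $c$ by the number of its ends which were already covered. Hence
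$$S\subset z\quad\Rightarrow\quad c(z)\ge c(S),\tag{3}$$
with equality if and only if each edge of $z\setminus S$ is disjoint from all the other edges of $z$.

We denote by $f^*_\mu$ the set of the $\mu$ best matchings (all the matchings if there are fewer than $\mu$). It always meets $f^*$, and it contains $f^*$ when $\mu\ge|f^*|$.

**5. The Markov chain $(X_n)$.** The chain lives on the set of populations. Each generation produces $m\ge1$ children, in three stages:
$$X_n\xrightarrow{\text{crossover}}Y_n\xrightarrow{\text{mutation}}Z_n\xrightarrow{\text{selection}}X_{n+1}.$$

5.1. $X_n\to Y_n$: *crossover.* The $m$ components of $Y_n$ are built independently. For each of them, three parents $u,u',u''$ are drawn independently and uniformly from $X_n$. The result is $u\oplus u'\oplus u''$ with probability $1/2$, and $u$ otherwise.

This operator satisfies the analogues for three parents of the conditions of [2]. Identical parents reproduce themselves, nothing happens with positive probability, and the sum is symmetric in the parents. In the *algorithm without crossover*, the result is always $u$.

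5.2. $Y_n\to Z_n$: *mutation.* Each bit of each component of $Y_n$ is flipped independently with probability $p$. We denote by $Z_n$ the set of the resulting children. Unless otherwise stated, $p=1/N$.

5.3. $Z_n\to X_{n+1}$: *selection.* The population $X_{n+1}$ is the elite of $X_n\cup Z_n$. It can be computed in a time polynomial in $K$ and $m$.

**6. Convergence of the genetic algorithm.** Our bounds involve the two quantities
$$L=2(N+1)(N+\mu),\qquad\rho=\frac1{8K^3N^2}.$$
They depend neither on the structure of the graph nor on the weights.

THEOREM 6.1 (Polynomial convergence). *Suppose $r\ge5$. For every matching landscape, every initial population and all $m\ge1$, $n\ge0$,*
$$P\big(f^*_\mu\subset X_k\text{ for all }k\ge n\big)\ \ge\ 1-L\exp\big(-\rho m\lfloor n/L\rfloor\big).$$
*The expected number of generations until $f^*_\mu\subset X_n$ is at most $L\,(1+1/(\rho m))$.*

With $r=5$ and $m=1$, the expected number of children produced is $O(\mu^4N^{22})$. The choice $\mu=1$ yields a maximum weight matching, and any $\mu\ge|f^*|$ yields all of them simultaneously.

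The survival of the parents is not essential. Let us call *generational* the variant where $X_{n+1}$ is the elite of $Z_n\cup\{0\}$. Every individual other than $0$ is then exposed to mutation and may be lost, as in [2]. The next result is an explicit counterpart of Theorem 8.5 of [2].

THEOREM 6.2. *Suppose $r\ge5$ and consider the generational algorithm. For every matching landscape, every initial population and all $n\ge L$,*
$$P(f^*_\mu\not\subset X_n)\le L^2e^{-\rho m}.$$
*If generation $n$ has $m(n)\ge(2/\rho)\ln n$ children, then almost surely $f^*_\mu\subset X_n$ for all large $n$.*

This theorem is proved in the Appendix.

**7. The role of the crossover.** We now remove the crossover and ask how much diversity is needed to make up for it.

THEOREM 7.1. *The conclusions of Theorem 6.1 hold for the algorithm without crossover in each of the following cases:*

(i) *$G$ is bipartite and $r\ge5$;*

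(ii) *$G$ is arbitrary and $r\ge4\log_2(N+1)+1$.*

THEOREM 7.2 (Trapping without crossover). *There exists $\kappa>0$ such that, for each large $N$, there is an outerplanar graph of maximal degree three, with $N$ numbered edges and weights in $\{0,N,N+1\}$, having the following property. Whenever*
$$r\le\tfrac1{48}\log_2N,\qquad\mu\le2^{N/2},$$
*there is an initial population from which the algorithm without crossover satisfies*
$$\forall\,m,n,\qquad P(X_n\cap f^*\ne\varnothing)\le nm\,e^{-\kappa\sqrt N}.$$
*This holds for every mutation rate $p\in[0,1]$, even if $p$ is chosen anew for each child as a function of the past.*

There are at least $\binom Nk$ niches for each $k\le r$. Thus, for $\mu=1$, the critical number of niches without crossover is $N^{\Theta(\log N)}$, while $O(N^6)$ niches suffice with crossover. Case (i) of Theorem 7.1 shows that the odd cycles are the cause of this difference.

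**8. The hybrids of two matchings.** We rely on Edmonds' duality theorem in its laminar form ([4, 7]; see [16], Chapter 25). The statement for real weights follows from the integer case by scaling and passing to the limit.

THEOREM 8.1 (Edmonds, Cunningham and Marsh). *For any real weights $w'$ on $G$, there exist numbers $\pi_v\ge0$, $v\in V$, a laminar family $\mathscr B$ of subsets of $V$ of odd cardinality and numbers $\pi_B>0$, $B\in\mathscr B$, such that each edge $e=uv$ satisfies*
$$w'_e\le\pi_u+\pi_v+\sum_{B\supset\{u,v\}}\pi_B,\tag{4}$$
*and the maximal weight of a matching is $\sum_v\pi_v+\sum_B\pi_B\lfloor|B|/2\rfloor$.*

For a bipartite graph, one may take $\mathscr B=\varnothing$ (Egerváry's theorem; [16], Chapter 17).

An edge is *tight* if (4) is an equality. Let $z[B]$ be the set of the edges of $z$ having both ends in $B$. Summing (4) over a matching $z$ gives
$$w'(z)\le\sum_{v\text{ covered by }z}\pi_v+\sum_B\pi_B\,|z[B]|,\tag{5}$$
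with equality if and only if all the edges of $z$ are tight. If $z$ has maximal weight, it follows that its edges are tight and that $\pi_v=0$ at each vertex it does not cover. Moreover, each $B\in\mathscr B$ then contains exactly one vertex not covered by $z[B]$, which we denote by $b_z(B)$.

DEFINITION 8.2. Two matchings $x,y$ are *siblings at the locus* $j$ if $j$ is the first locus where they differ, $x$ is the best element of $E(x,j)$ and $y$ is the best element of $E(y,j)$.

We fix such a pair for the rest of this section and put $Q=x\oplus y$.

LEMMA 8.3. *The set $Q$ is a single path or a single cycle. There exist weights $w'$ for which both $x$ and $y$ are maximum weight matchings of $G$, and such that the function $z\mapsto w'(z)-\widetilde w(z)$ is constant on $E(x,j)$ and constant on $E(y,j)$.*

PROOF. The components of $Q$ are alternating paths and cycles. Suppose a component $Q'$ does not contain the edge $j$. Then $x\oplus Q'$ is a matching in $E(x,j)$ and $y\oplus Q'$ is a matching in $E(y,j)$. By (2), their weights for $\widetilde w$ are strictly smaller than those of $x$ and $y$, respectively. This is impossible, since the sum of the two weights is unchanged.

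Put $w'_i=\widetilde w_i$ for $i>j$. For $i<j$, put $w'_i=R$ if $i\in x$ and $w'_i=-R$ otherwise. Choose $w'_j$ so that $w'(x)=w'(y)$; this choice does not depend on $R$. The difference $w'-\widetilde w$ is constant on each of the two sets. Hence $x$ and $y$ maximize $w'$ among the matchings of their union $E(x,j-1)$. For $R$ large, they maximize it among all the matchings. □

We apply Theorem 8.1 to these weights. Let $U$ be the set of the vertices of $Q$ which are covered by $y$. It contains all the vertices of $Q$, except possibly the ends when $Q$ is a path. We suppose in this section that $U\ne\varnothing$. Any edge of $x$ or $y$ at a vertex of $Q$ belongs to $Q$. An *arc* is a nonempty subset of $U$ which induces a connected subgraph of $Q$.

LEMMA 8.4. *For each $B\in\mathscr B$, the set $B\cap U$ is empty or is an arc.*

PROOF. Consider the subgraph of $Q$ induced by its vertices in $B$. Each of its vertices has an edge of $x$ in it, unless this vertex is $b_x(B)$, and an edge of $y$, unless it is $b_y(B)$. The sum of $2-\deg$ over this subgraph is therefore at most 2. Each component which is a path, or a single vertex, contributes 2 to this sum. Hence the subgraph is empty or connected, and it remains so when ends of $Q$ are removed. □

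Let $\mathscr A$ be any maximal laminar family of arcs containing all the nonempty sets $B\cap U$. It contains $U$ and the singletons. If $I\in\mathscr A$ is not a singleton, the maximal members of $\mathscr A$ strictly included in $I$ form a partition of $I$. There are exactly two of them, since otherwise the union of two adjacent ones could be added to $\mathscr A$. Thus $\mathscr A$ is a binary tree with $2|U|-1$ nodes.

DEFINITION 8.5. Let $J\subset U$. Each vertex of $J$ *claims* its edge in $y$, and each vertex of $V\setminus J$ claims its edge in $x$, if it has one. The *hybrid* $\chi(J)$ is the set of the claimed edges.

We have $\chi(\varnothing)=x$. Every hybrid agrees with $x$ outside $Q$, and so belongs to $E(x,j-1)$. A hybrid usually has conflicts at the boundary of $J$, and it is then worse than every matching. The next result shows that selection keeps it nevertheless.

PROPOSITION 8.6 (Optimality of the hybrids). *Let $J$ be the union of $k$ disjoint members $I_1,\dots,I_k$ of $\mathscr A$. There is a schema $\sigma$ of order at most $4k+1$ such that $\chi(J)$ is the best element of $E(x,j-1)\cap\sigma$.*

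PROOF. Let $F$ be the set of the edges of $\chi(J)\cap Q$ which have exactly one end in some $I_l$. We have $|F|\le2k$. Let $D$ be the set of the vertices which claim an edge of $F$, and put $H=\chi(J)\setminus F$.

An edge of $H$ has either both ends in $J$ or both ends outside $J$, so it is claimed by both of them. Therefore $H$ is a matching, and it covers exactly the vertices of $V\setminus D$ which claim an edge. Its edges are tight. A vertex which claims nothing is not covered by $x$, so it satisfies $\pi_v=0$.

Let $B\in\mathscr B$. We check that $H[B]$ covers all the vertices of $B\setminus D$ but at most one. By laminarity, one of the two following cases occurs.

*Case 1: $B\cap U\subset I_l$ for some $l$.* Let $v\in B\setminus D$, $v\ne b_y(B)$. It has an edge $e$ in $y[B]$. If $v$ lies on $Q$, then $v\in B\cap U\subset J$. If not, then $e$ also belongs to $x$. Either way $v$ claims $e$, and $e\in H$ because $v\notin D$.

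*Case 2: each $I_l$ is included in $B$ or disjoint from $B$.* Let $v\in B\setminus D$, $v\ne b_x(B)$. If $v\notin J$, it claims its edge in $x[B]$. If $v\in I_l$, it claims an edge of $Q$ which is not in $F$, and which therefore has both ends in $I_l\subset B$. Either way the claimed edge belongs to $H[B]$.

We conclude that
$$w'(H)=\sum_{v\notin D}\pi_v+\sum_B\pi_B\Big\lfloor\frac{|B\setminus D|}2\Big\rfloor.$$
By (5), $H$ maximizes $w'$ among the matchings which cover no vertex of $D$.

Let $S$ consist of $F$ and of the edges of $H$ which meet an edge of $F$. Each edge of $F$ has an end in $D$, so it meets at most one edge of $H$. Thus $|S|\le4k$, and we take
$$\sigma=\{z\in E:\ S\subset z,\ z_j=\chi(J)_j\}.$$
The edges of $\chi(J)\setminus S$ meet no other edge of $\chi(J)$, whence $c(\chi(J))=c(S)$.

Let $z\in E(x,j-1)\cap\sigma$. If $c(z)>c(S)$, then $z$ is worse than $\chi(J)$. Otherwise equality holds in (3). Since $S\setminus F\subset H$ and $F$ covers $D$, the set $z\setminus F$ is then a matching which covers no vertex of $D$. It follows that $w'(z)\le w'(\chi(J))$. The individuals $z$ and $\chi(J)$ lie both in $E(x,j)$ or both in $E(y,j)$, so the same inequality holds for $\widetilde w$. We conclude with (2). □

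**9. The good transitions.** An individual is a *successor* of a set $X$ if it is within distance 2 of $u\oplus u'\oplus u''$ for some $u,u',u''\in X$, not necessarily distinct. It is a *simple successor* if it is within distance 2 of an element of $X$. A simple successor is a successor.

LEMMA 9.1. *Suppose $r\ge5$ and let $x,y$ be siblings at $j$. There is a sequence $x=x^0,x^1,\dots,x^s=y$, with $s\le2(N+1)$, such that each $x^i$, $i\ge1$, is a successor of $\{x^0,\dots,x^{i-1}\}$ and is the best element of a set $E(x,j-1)\cap\sigma$, where $\sigma$ has order at most $r$. In the two cases of Theorem 7.1, all the successors can be taken simple.*

PROOF. The individual $y$ has the required optimality property with a schema of order 1. If $U=\varnothing$, then $Q$ is a single edge and we take $s=1$.

Suppose $U\ne\varnothing$, and note that $|U|\le N+1$. The hybrids have three elementary properties.

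(a) Adding a vertex to $J$ changes at most two edges of $\chi(J)$.

(b) The hybrid $\chi(U)$ is within distance 2 of $y$. Indeed, it consists of $y$ and of the edges of $x$ at the ends of $Q$ which are not in $U$.

(c) If $I,I'$ are disjoint arcs, then $\chi(I\cup I')$ is within distance 2 of $\chi(I)\oplus\chi(I')\oplus x$. Indeed, on an edge which does not meet $I'$, the hybrid $\chi(I\cup I')$ agrees with $\chi(I)$, and $\chi(I')$ agrees with $x$. The same holds with $I$ and $I'$ exchanged, and all the hybrids agree with $x$ outside $Q$. There remain only the edges of $Q$ joining $I$ to $I'$, of which there are at most two.

We list the hybrids $\chi(I)$, $I\in\mathscr A$, by increasing size of $I$, and we end with $y$. By (a), (b), (c) and Proposition 8.6 with $k=1$, this sequence of $2|U|$ terms has the required properties.

To obtain simple successors, we instead enumerate $U$ and list the hybrids of the successive initial segments, followed by $y$. By (a) and (b), only the order of the schemata needs to be checked.

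If $G$ is bipartite, we take $\mathscr B=\varnothing$ and enumerate $U$ along $Q$. The initial segments are nested arcs, so we may choose $\mathscr A$ to contain them. Proposition 8.6 applies with $k=1$.

In general, we traverse the tree $\mathscr A$ depth first, always exploring the larger of the two subtrees first. Let $J\ne U$ be an initial segment and let $v$ be the next vertex. The set $J$ is a disjoint union of members of $\mathscr A$, one for each node where the branch from $U$ to $\{v\}$ enters the second subtree. At each such node, the size of the current arc is divided by at least 2. Hence Proposition 8.6 applies with $k\le\log_2(N+1)$. For $J=U$, it applies with $k=1$. □

PROPOSITION 9.2. *Suppose $r\ge5$. There is a sequence $0=g_0,g_1,\dots,g_L$ such that, writing $\Gamma_k=\{g_0,\dots,g_k\}$:*

(i) *$g_{k+1}$ is a successor of $\Gamma_k$ for each $k<L$;*

(ii) *if $\Gamma_k\subset X$, then $\Gamma_k\subset\widehat X$;*

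(iii) *$f^*_\mu\subset\Gamma_L$.*

*In the two cases of Theorem 7.1, the successors can be taken simple.*

PROOF. Let $a^j$ be the best element of $E(0,j)$. It is a matching, and $a^N=0$. If $a^{j-1}\ne a^j$, then $a^j$ and $a^{j-1}$ are siblings at $j$, and $E(a^j,j-1)=E(0,j-1)$. We concatenate the corresponding sequences of Lemma 9.1 for $j=N,\dots,1$. This leads from $0$ to the best matching $a^0$.

Next let $z^1=a^0,z^2,\dots$ be the elements of $f^*_\mu$, from the best to the worst. For $i\ge2$, let $j\ge1$ be the least integer such that $E(z^i,j)$ contains none of $z^1,\dots,z^{i-1}$. Then $z^i$ is the best element of $E(z^i,j)$, while the best element of $E(z^i,j-1)$ is some $z^l$ with $l<i$. Thus $z^l$ and $z^i$ are siblings at $j$. For $i=2,3,\dots$, we append the sequence leading from $z^l$ to $z^i$, omitting its first term.

Lemma 9.1 has been used at most $N+\mu$ times. We repeat the last term if necessary to reach the length $L$. Properties (i) and (iii) hold by construction.

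Each $g_k$ is the best element of a whole set $E(a,j)\cap\sigma$, where $\sigma$ has order at most $r$ and $a$ is either $0$ or an element of $f^*_\mu\cap\Gamma_k$. By (2), the elements of $f^*_\mu$ are among the $\mu$ best of $E$. Hence $a$ is a leader of any set $X$ containing $\Gamma_k$, and $g_k\in\widehat X$. This gives (ii). □

**10. A bad attractor.** We build the landscape of Theorem 7.2. Let $N$ be large and put
$$h=\big\lfloor\tfrac14\log_2N\big\rfloor,\qquad\ell=\big\lfloor\sqrt N/5\big\rfloor.$$
Throughout this section, $r$ and $\mu$ satisfy the hypotheses of that theorem. In particular, $12r\le h$ and $r\le\ell/2$.

A *block* is a graph with an even number of vertices and a distinguished Hamiltonian path, its *spine*. One end of the spine is called the *head*. A block of height 0 is a path with $2\ell+2$ vertices. A block of height $k+1$ consists of four blocks $A_1,\dots,A_4$ of height $k$ and of ten new vertices, arranged along the spine
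$$v_1=v_2-v_3=v_4-A_1-A_2-v_5=v_6-v_7=v_8-A_3-A_4-v_9=v_{10},$$
together with the three *chords*
$$v_4v_6,\qquad v_7v_9,\qquad v_2v_{10}.$$
Both signs $=$ and $-$ stand for edges. The head of the new block is $v_1$, on the left, whereas each $A_i$ is inserted with its head on the right.

We take a block $W$ of height $h$ and close its spine into an even cycle with an edge $e^*$. The chords do not cross, so the graph is outerplanar, and its maximal degree is three. The cycle splits into two perfect matchings $M_0$ and $M_1$, where $e^*\in M_1$. In every block, the edges drawn as $=$ belong to $M_0$ and those drawn as $-$ belong to $M_1$. Each block other than $W$ is attached to the rest of the graph by exactly two edges, both in $M_1$. The *head edge* of a block is the edge of $M_1$ at its head.

The edge $e^*$ and all the chords $v_4v_6$ and $v_7v_9$ have weight $N+1$. The other edges have weight $N$. So far there are at most $4^h(2\ell+7)\le N/2$ edges. We add isolated edges of weight 0 until there are $N$ edges.

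In each block of height 0, the $\ell$ inner edges belonging to $M_1$ are said to be *marked*. The $N_0=4^h\ell$ marked edges receive the numbers $1,\dots,N_0$.

LEMMA 10.1. *If all the vertices of a block $A$ have degree one in $x$, then $x$ coincides either with $M_0$ or with $M_1$ on the edges meeting $A$.*

We say accordingly that $A$ has *type* 0 or 1.

PROOF. The vertices lying strictly between the ends of a chord are odd in number, and their only outside neighbors are these two ends. If $x$ contained a chord of $A$, they would have to be matched among themselves, which is impossible. Thus each vertex of $A$ uses exactly one of its two edges on the cycle. □

A set of $q<N$ edges weighs at most $q(N+1)<(q+1)N$. Hence the perfect matchings of $W$ outweigh its other matchings, and by Lemma 10.1 they are $M_0$ and $M_1$. The global maxima are therefore the unions of $M_1$ with a set of isolated edges.

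To each block $A$ we attach a function $\phi_A:E\to\{0,1\}$. At height 0, $\phi_A(x)=1$ if and only if $x$ contains more than $\ell/2$ marked edges of $A$. At the other heights,
$$\phi_A=(\phi_{A_1}\vee\phi_{A_2})\wedge(\phi_{A_3}\vee\phi_{A_4}).$$
These are nondecreasing functions of the set of the marked edges of $x$. We put
$$T=\{x\in E:\ \phi_W(x)=0\},\qquad X^\circ=\widehat T.$$
The set $T$ contains $0$ and is disjoint from $f^*$. Its best elements are the unions of $M_0$ with a set of isolated edges, and there are at least $2^{N/2}\ge\mu$ of them. Thus the leaders of $T$ are matchings without marked edges.

LEMMA 10.2. *Each element of $X^\circ$ has at most $2r$ conflicts. If each element of a set $Z$ belongs to $T$ or has more than $2r$ conflicts, then the elite of $X^\circ\cup Z$ is $X^\circ$.*

PROOF. The smallest element, for inclusion, of a niche of $T$ is a subset of a leader together with at most $r$ further edges. It has at most $2r$ conflicts and at most $r\le\ell/2$ marked edges, so it belongs to $T$. This proves the first assertion and shows that every niche meets $X^\circ$. An individual with more than $2r$ conflicts is worse than all the elements of $X^\circ$, so it can neither become a leader nor win a niche. The remaining elements of $Z$ are handled by (1). □

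PROPOSITION 10.3 (Depth of the trap). *If $x\in X^\circ$ and $x'\notin T$, then $x$ and $x'$ differ on at least $\ell/2$ marked edges of some block of height 0.*

PROOF. Let $x$ be the best element of $T\cap\nu$, where $\nu=E(a,j)\cap\sigma$ is a niche of $T$. If $j\ge N_0$, then $x$ has no marked edge and the result is clear. We suppose that $j<N_0$, so that $E(a,j)$ only forbids certain marked edges.

*Step 1: $x$ has few defects.* Let $S$ be the set of the edges prescribed by $\sigma$, and put $S_1=S\cap x$. Let $z$ consist of $S_1$ and of the edges of $M_0$ which meet no edge of $S$. Then $z\in T\cap\nu$ and $c(z)=c(S_1)$. Since $x$ is at least as good as $z$, (3) gives $c(x)=c(S_1)$ and $w(x)\ge w(z)$.

By the equality case of (3), each edge of $x\setminus S_1$ is disjoint from the other edges of $x$. The set $z\setminus S_1$ has at least $|M_0|-2r$ edges. Comparing the weights, $x\setminus S_1$ has at least as many edges of positive weight. Hence $x$ leaves at most $4r$ vertices of $W$ uncovered.

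A vertex of $W$ is a *defect* if it is uncovered or if it is an end of an edge of $S$. There are at most $6r$ defects, and all the other vertices of $W$ have degree one in $x$.

*Step 2: a chain of blocks.* Suppose that $x$ and $x'$ differ on fewer than $\ell/2$ marked edges in each block of height 0. If a block $A$ has no defect, then $\phi_A(x)$ and $\phi_A(x')$ are both equal to its type.

Say that $A$ *rises* if $\phi_A(x)=0$ and $\phi_A(x')=1$. The block $W$ rises. By monotonicity, there is a chain of rising blocks
$$W=A^h\supset A^{h-1}\supset\dots\supset A^0,$$
where $A^k$ has height $k$. The block $A^0$ contains a defect. A level $k\in\{1,\dots,h\}$ is *quiet* if $A^k\setminus A^{k-1}$ contains no defect.

*Step 3: if the level $k$ is quiet, then $x$ contains the head edge of $A^{k-1}$ but not that of $A^k$.* We use the notation $v_1,\dots,v_{10},A_1,\dots,A_4$ for the parts of $A^k$. The three blocks $A_i$ other than $A^{k-1}$ have a type. Since $A^k$ rises, the block paired with $A^{k-1}$ in the formula for $\phi$ has type 0, and the other pair contains a block of type 1. The two blocks of this other pair are joined by an edge of $M_1$, so both have type 1. There are two cases.

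*Case 1: $A_1$ and $A_2$ have type 1.* The vertices $v_4$ and $v_5$ are matched into these blocks. This forces $v_2v_3$ and $v_6v_7$ into $x$, and then $v_8$ is matched into $A_3$. The block of type 0 is thus $A_4$, and this forces $v_9v_{10}\in x$. Remove from $x$
$$v_2v_3,\quad v_6v_7,\quad v_9v_{10}\quad\text{and the edges of }M_1\text{ meeting }A_1\cup A_2,$$
and insert
$$v_2v_{10},\quad v_3v_4,\quad v_5v_6,\quad v_7v_9\quad\text{and the edges of }M_0\text{ inside }A_1\cup A_2.$$
All the degrees are preserved and the weight increases by 1. No modified edge meets a defect, so the new individual belongs to $\sigma$. No marked edge is inserted, so it also belongs to $E(a,j)$ and to $T$. This contradicts the choice of $x$, and Case 1 cannot occur.

*Case 2: $A_3$ and $A_4$ have type 1.* The vertices $v_8$ and $v_9$ are matched into these blocks. This forces $v_6v_7\in x$, and then $v_5$ is matched into $A_2$. Thus $A_1$ is the block of type 0, we have $A^{k-1}=A_2$, and $x$ contains its head edge. It follows also that $v_3v_4\in x$, so $v_2$ is matched with $v_1$ or with $v_{10}$. In the latter event, remove
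$$v_2v_{10},\quad v_3v_4,\quad v_6v_7\quad\text{and the edges of }M_1\text{ meeting }A_3\cup A_4,$$
and insert
$$v_2v_3,\quad v_4v_6,\quad v_7v_8,\quad v_9v_{10}\quad\text{and the edges of }M_0\text{ inside }A_3\cup A_4.$$
As in Case 1, we would obtain a better element of $T\cap\nu$. Hence $v_1v_2\in x$, and the head edge of $A^k$ is not in $x$.

*Step 4: conclusion.* By Step 3, two consecutive levels cannot both be quiet. Counting also the defect in $A^0$, we find at least $\lfloor h/2\rfloor+1>6r$ defects. This contradicts Step 1. □

**11. The dynamics of the algorithm.** It remains to translate the results of Sections 9 and 10 into probability bounds.

PROOF OF THEOREMS 6.1 AND 7.1. We have $|X_n|\le K$ and $(1-1/N)^N\ge1/4$. Conditionally on $X_n$, each child is therefore equal to a given successor of $X_n$ with probability at least
$$\frac1{2K^3}\cdot\frac1{4N^2}=\rho.$$
Without crossover, the same bound holds for the simple successors.

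Take the sequence of Proposition 9.2. Every population contains $\Gamma_0$. If $\Gamma_k\subset X_n$, then by (ii) all the later populations contain $\Gamma_k$. By (i) and (ii), each later generation then produces a population containing $\Gamma_{k+1}$ with conditional probability at least $1-e^{-\rho m}$.

The time needed to reach $\Gamma_L\supset f^*_\mu$ is thus a sum of $L$ waiting times. Each of them exceeds $\lfloor n/L\rfloor$ with probability at most $\exp(-\rho m\lfloor n/L\rfloor)$, and has expectation at most $(1-e^{-\rho m})^{-1}\le1+1/(\rho m)$. Both assertions follow. □

PROOF OF THEOREM 7.2. We start from $X^\circ$, which is disjoint from $f^*$. By Lemma 10.2, the population remains equal to $X^\circ$ until some parent $x\in X^\circ$ produces a child $x'$ such that
$$x'\notin T\qquad\text{and}\qquad c(x')\le2r.\tag{6}$$
We bound the probability of (6) uniformly in $x$ and $p$.

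If $p\le1/16$, Proposition 10.3 bounds it by
$$4^h\,2^\ell\,p^{\ell/2}\le\sqrt N\,2^{-\ell}.$$

If $p>1/16$, consider the vertices $v_4$ of the blocks of height 1. There are $4^{h-1}\ge\sqrt N/16$ of them, they have degree three in the graph, and no two of them are adjacent. Since $c(x)\le2r$, all but at most $2r$ of them have two incident edges absent from $x$. Each such vertex acquires both edges with probability $p^2>2^{-8}$, independently of the others. Thus $c(x')$ dominates a binomial variable with at least $\sqrt N/16-2r$ trials and parameter $2^{-8}$. Since $r=O(\log N)$, the Chernoff bound gives $P(c(x')\le2r)\le\exp(-\Omega(\sqrt N))$.

In both cases, (6) has probability at most $e^{-\kappa\sqrt N}$ for an absolute constant $\kappa>0$ and $N$ large. We conclude with a union bound over the $nm$ children. □

## APPENDIX

PROOF OF THEOREM 6.2. We use again the sequence of Proposition 9.2. Suppose $\Gamma_k\subset X_i$, with $k<L$. Each of $g_1,\dots,g_{k+1}$ is a successor of $X_i$, so they all belong to $Z_i$ with conditional probability at least $1-Le^{-\rho m(i)}$. On this event, property (ii) yields $\Gamma_{k+1}\subset X_{i+1}$. Since $X_{n-L}$ always contains $\Gamma_0$, we obtain
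$$P(f^*_\mu\not\subset X_n)\le L\sum_{i=n-L}^{n-1}e^{-\rho m(i)}.$$
For constant $m$, this is the first assertion. If $m(i)\ge(2/\rho)\ln i$, the right-hand side is summable in $n$, and the Borel–Cantelli lemma gives the second. □
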